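# Confidence Sequences for the Asymptotic Variance: A Counterexample and a Short Proof of the Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Malek and Chiappa, which asserts that a sample-splitting estimator of the asymptotic variance admits a confidence sequence whose width is quadratic in the nuisance error. The theorem cannot be proved at its stated strength, because it is false. For the augmented inverse probability weighted estimator with binary data, the bound can fail with probability one. Under the same hypotheses, we prove a corrected bound in a few lines from the triangle inequality. Its nuisance term is of first order and has optimal constants, and no other estimator can avoid a first-order term. We recover the original inequality under additional assumptions that cover randomized experiments, and we give the resulting guarantee for successive elimination.

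## 1 Introduction

A causal effect can often be identified by several formulas, whose estimators differ in asymptotic variance. Malek and Chiappa [6] choose among them with a best-arm-identification algorithm. This requires bounds on each variance that are valid at all sample sizes and allow for the error in an estimated nuisance function. Their main result, Theorem 1 of [6], asserts that this error enters only through its square. A nuisance rate of $n^{-1/4}$ would then suffice to estimate the variance at rate $n^{-1/2}$, up to logarithms.

Earlier work on variance estimation points to a first-order dependence. Chernozhukov et al. [2, Theorem 3.2] compare the estimated influence function with the true one in empirical $L^2$ and obtain an asymptotic rate that is linear in the nuisance error. Our upper bound is a finite-sample form of this standard comparison. Li and Wu [5, Proposition 4.1] exhibit the relevant cross term. Closest to our counterexample, Yu [10, Section 3.2] shows that the squared doubly robust score is not Neyman orthogonal in the propensity score. Tran et al. [9] and Ji et al. [4] construct targeted alternatives to the plug-in variance. The first-order bias is therefore known, but we are not aware of an earlier refutation or correction of the theorem in [6].

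We make three contributions. First, we disprove the theorem (Section 3.1). Second, we give a short proof of a corrected theorem under unchanged hypotheses (Section 3.2) and show that it is sharp (Section 3.3). Third, we give conditions under which the original inequality does hold (Section 3.4). Section 4 applies the correction to the bandit problem. No result of [6] is used in our proofs.

## 2 The Variance Estimation Problem

**Problem Setting.** Let $W\sim p$ and let $\psi(W,\eta)$ be an uncentered influence function, with mean $\tau$ and finite variance $\sigma^2$. The nuisance function $\eta$ and its estimates lie in a subset $\mathcal H$ of a normed space. We call $\psi$ *$L$-Lipschitz* if $|\psi(w,\eta')-\psi(w,\eta'')|\le L\|\eta'-\eta''\|$ for all $w$ and all $\eta',\eta''\in\mathcal H$.

**Sample-Splitting Estimator.** The datasets $\mathcal D_1\subseteq\mathcal D_2\subseteq\cdots$ are split into folds, $\mathcal D_n=\mathcal D_n^\eta\cup\mathcal D_n^\sigma$. The first fold gives an estimate $\hat\eta_n$. We write $\mathbb E_n$, $\mathrm{var}_n$ and $\mathrm{cov}_n$ for moments under the empirical distribution of the second fold, and set
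$$f=\psi(\cdot,\eta),\qquad \hat f_n=\psi(\cdot,\hat\eta_n),\qquad g_n=\hat f_n-f,\qquad \hat\sigma_n^2=\mathrm{var}_n[\hat f_n].$$

**Boundary Functions.** The hypotheses of [6, Theorem 1] are as follows.¹

**Assumption 1.** *The function $\psi$ is $L$-Lipschitz, $|\tau|\le\tilde\tau$, and each of the following events has probability at least $1-\alpha/3$:*
$$\begin{aligned}
A_1&=\{\forall n:\ |\mathbb E_n[f]-\tau|<u_{1,n}\},\\
A_2&=\{\forall n:\ |\mathbb E_n[f^2]-\mathbb E[f^2]|<u_{2,n}\},\\
A_\eta&=\{\forall n:\ \|\hat\eta_n-\eta\|<u_{\eta,n}\}.
\end{aligned}$$

Throughout, $\alpha\in(0,1)$ and
$$r_n=Lu_{\eta,n},\qquad b_n=u_{2,n}+u_{1,n}^2+2\tilde\tau u_{1,n}.$$
The assertion of [6] is that Assumption 1 implies
$$\mathbb P\left(\exists n\ge1:\ |\hat\sigma_n^2-\sigma^2|\ge 2r_n^2+b_n\right)\le\alpha.\tag{1}$$

**Running Example.** Let $W=(Z,X,Y)$ with $X\in\{0,1\}$ and $|Y|\le1$. The augmented inverse probability weighted estimator (AIPWE) of $\mathbb E[Y\mid\mathrm{do}(X=1)]$ has
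$$\psi(W,\eta)=\frac{X\,(Y-\mu(Z))}{e(Z)}+\mu(Z),\qquad\eta=(\mu,e),\tag{2}$$
with true values $\mu(Z)=\mathbb E[Y\mid X=1,Z]$ and $e(Z)=p(X=1\mid Z)$. We restrict $\mu$ to $[-1,1]$ and $e$ to $[1/4,3/4]$, and use the norm $\max(\|\mu\|_\infty,\|e\|_\infty)$. Then $|\psi|\le9$, $|\partial_\mu\psi|\le3$ and $|\partial_e\psi|\le32$, so $\psi$ is $35$-Lipschitz.

¹ Statements and numbering refer to the version of [6] submitted to NeurIPS 2021. Its theorem prints the square in $A_2$ outside the empirical mean, whereas its proof uses the second moment, as we do. Our counterexample covers both readings.

## 3 Valid Confidence Sequences for the Asymptotic Variance

This section determines how the width of the confidence sequence must depend on $r_n$. Let $\varepsilon_n=\sqrt{\log(n+1)/n}$. Our examples use two facts.

- **(F1)** The mean of $n$ i.i.d. variables in $[-B,B]$ deviates from its expectation by $t$ or more with probability at most $2e^{-nt^2/(2B^2)}$ [3]. By the Borel–Cantelli lemma, the deviation is almost surely $\mathcal O(\varepsilon_n)$.
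- **(F2)** If $V_n=\mathcal O(v_n)$ almost surely, for numbers $v_n>0$, then $\sup_n|V_n|/v_n$ is almost surely finite. Hence some constant $C$ satisfies $\mathbb P(\forall n:|V_n|<Cv_n)\ge1-\alpha/3$.

### 3.1 A Counterexample

**Theorem 1.** *For every $\alpha\in(0,1)$ there is an instance of (2) in which Assumption 1 holds, the AIPWE is asymptotically linear, and the probability in (1) equals one.*

*Proof.* Take no covariates, and let $X$ and $Y$ be independent and uniform on $\{0,1\}$ and $\{-1,1\}$. Then $\eta=(0,1/2)$, $f=2XY$, $\tau=0$ and $\sigma^2=2$. The two folds consist of the first $n$ terms of two independent i.i.d. sequences.

Put $h_n=n^{-1/4}$. On the first fold, let $\hat\mu_n$ be the mean of $Y$ among observations with $X=1$, or zero if there are none. Let $\hat e_n$ be the ridge estimate $\bar X_n/(1+h_n)$, clipped to $[1/4,3/4]$, where $\bar X_n$ is the mean of $X$ on that fold. By (F1), almost surely,
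$$\hat\mu_n=\mathcal O(\varepsilon_n),\qquad 1/\hat e_n=2(1+h_n)+\mathcal O(\varepsilon_n).\tag{3}$$
The AIPWE $\mathbb E_n[\hat f_n]$ is asymptotically linear with influence function $f$, since
$$\mathbb E_n[\hat f_n]-\mathbb E_n[f]=\Big(\frac1{\hat e_n}-2\Big)\mathbb E_n[XY]+\hat\mu_n\Big(1-\frac{\mathbb E_n[X]}{\hat e_n}\Big)=\mathcal O(h_n\varepsilon_n)=o(n^{-1/2}).$$

By (3), (F1) and (F2), Assumption 1 holds with $\tilde\tau=1$, $u_{\eta,n}=Ch_n$ and $u_{1,n}=u_{2,n}=C\varepsilon_n$ for a large constant $C$. After enlarging $C$, the boundary $u_{2,n}$ also covers $(\mathbb E_n[f])^2$. The width in (1) is therefore $\mathcal O(\varepsilon_n)$.

On the other hand, (3) gives $\hat f_n=(1+h_n)f+\mathcal O(\varepsilon_n)$ uniformly in $w$, and (F1) gives $\mathrm{var}_n[f]=2+\mathcal O(\varepsilon_n)$. Thus, almost surely,
$$\hat\sigma_n^2-\sigma^2=2(1+h_n)^2-2+\mathcal O(\varepsilon_n)=4n^{-1/4}+\mathcal O(\varepsilon_n).$$
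This exceeds the width for all large $n$. □

The example does not depend on how the Lipschitz condition is read. The nuisance lies in $\mathbb R^2$, and $\psi$ is smooth in $(w,\eta)$ on a compact box, so it is jointly Lipschitz in every norm. Since $f$ is bounded, the example also refutes the sub-Gaussian bound in [6, Corollary 1].

The argument in [6] expands $\hat\sigma_n^2-\sigma^2$ into five terms and asserts that the first-order parts of the second and third cancel. Those two terms sum to
$$2\mathbb E_n[fg_n]-\mathbb E_n[g_n]\,\mathbb E_n[2f+g_n]=2\,\mathrm{cov}_n(f,g_n)-(\mathbb E_n[g_n])^2.$$
The covariance remains, and it is linear in $g_n$.

### 3.2 The Corrected Confidence Sequence

We now state the main result.

**Theorem 2.** *Under Assumption 1, with $\beta_n=2\hat\sigma_nr_n+r_n^2+b_n$,*
$$\mathbb P\left(\exists n\ge1:\ |\hat\sigma_n^2-\sigma^2|\ge\beta_n\right)\le\alpha.$$

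*Proof.* Work on $A_1\cap A_2\cap A_\eta$, which has probability at least $1-\alpha$, and let $s_n=\sqrt{\mathrm{var}_n[f]}$. The empirical standard deviation is a seminorm, so
$$|\hat\sigma_n-s_n|\le\sqrt{\mathrm{var}_n[g_n]}\le\sqrt{\mathbb E_n[g_n^2]}\le r_n.$$
Hence $|\hat\sigma_n^2-s_n^2|\le r_n(2\hat\sigma_n+r_n)$. Moreover,
$$|s_n^2-\sigma^2|\le\big|\mathbb E_n[f^2]-\mathbb E[f^2]\big|+\big|\mathbb E_n[f]-\tau\big|\,\big|\mathbb E_n[f]+\tau\big|<b_n.\tag{4}$$
Adding the two bounds finishes the proof. □

Step (4) also appears in [6]. A single triangle inequality replaces the treatment of all three nuisance terms there. The proof needs no independence between the folds, and $\beta_n$ is computed from the same inputs as the original interval.

On the same event, $\hat\sigma_n\le\sigma+\sqrt{b_n}+r_n$. Since $2r_n\sqrt{b_n}\le r_n^2+b_n$, this gives
$$\beta_n\le\bar\beta_n:=2\sigma r_n+4r_n^2+2b_n.\tag{5}$$

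### 3.3 Optimality

We first show that the coefficients of the nuisance terms in Theorem 2 cannot be lowered.

**Proposition 1.** *Theorem 2 becomes false if $\beta_n$ is replaced by $\kappa_1\hat\sigma_nr_n+\kappa_2r_n^2+\kappa_3b_n$, for any constants with $\kappa_1<2$, or with $\kappa_1=2$ and $\kappa_2<1$.*

*Proof.* Let $\mathcal D_n^\sigma$ consist of $n$ independent uniform signs, and take $\psi(w,\eta')=\eta'w$, $\eta=1$, $L=1$ and $\tilde\tau=0$. With $h_n=n^{-1/8}$, put $\hat\eta_n=1-h_n$ and $u_{\eta,n}=h_n+1/n$. By (F1) and (F2), Assumption 1 holds with $b_n=\mathcal O(\varepsilon_n)$. Almost surely $\hat\sigma_n=1-h_n+\mathcal O(\varepsilon_n)$, and so
$$\sigma^2-\hat\sigma_n^2=2h_n-h_n^2+\mathcal O(\varepsilon_n)=2\hat\sigma_nr_n+r_n^2+\mathcal O(\varepsilon_n).$$
Since $\hat\sigma_n\to1$, $r_n\to0$ and $\varepsilon_n=o(r_n^2)$, this eventually exceeds the proposed width. □

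Changing the estimator does not remove the first-order term either. We use the structure-agnostic formulation of Balakrishnan et al. [1] and a random-sign mixture of the kind used in [1, 8]. For $0<\rho\le1/4$, let $\mathcal P_\rho$ be the set of distributions in the running example with $Z\in[0,1]$ and $\|\eta-\eta_0\|\le\rho$, where $\eta_0=(0,1/2)$.

**Theorem 3.** *For every $N$ and every estimator $T$ based on $N$ i.i.d. observations,*
$$\sup_{p\in\mathcal P_\rho}\mathbb P_p\left(|T-\sigma^2(p)|\ge\rho\right)\ge\tfrac12.$$

*Proof.* For a measurable $s:[0,1]\to\{-1,0,1\}$, define $p_s$ by taking $Z$ uniform,
$$p_s(X=1\mid Z)=\tfrac12-\rho s(Z),\qquad p_s(X=1,Y=y\mid Z)=\frac{1+s(Z)}{16}\quad(y=\pm1),$$
and $Y=0$ in all other cases. This is a distribution because $(1+s)/8\le1/4\le1/2-\rho s$. It has $\mu=0$, belongs to $\mathcal P_\rho$, and satisfies
$$\sigma^2(p_s)=\mathbb E\left[\frac{1+s(Z)}{8\,(1/2-\rho s(Z))^2}\right].$$
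Thus $\sigma^2(p_0)=1/2$. If $s$ takes each of the values $\pm1$ on half of $[0,1]$, then $\sigma^2(p_s)=\frac12(1-2\rho)^{-2}\ge\frac12+2\rho$.

Divide $[0,1]$ into $M$ equal cells. Independently for each cell, let $s$ be a uniform random sign on its left half and the opposite sign on its right half. Let $Q$ be the average of $p_s^{\otimes N}$ over these signs.

The covariates $Z_1,\dots,Z_N$ have the same law under $Q$ and $p_0^{\otimes N}$. When they lie in distinct cells, the values $s(Z_i)$ are conditionally independent with mean zero. Since $p_s(\cdot\mid Z)$ is affine in $s(Z)$, the two laws agree on this event. Its complement has probability at most $N^2/M$. Hence, for $A=\{T\ge1/2+\rho\}$,
$$p_0^{\otimes N}(A)+Q(A^c)\ge1-N^2/M.$$
On $A$, the error under $p_0$ is at least $\rho$. On $A^c$, the error under every $p_s$ in the mixture is at least $\rho$. The supremum is therefore at least $(1-N^2/M)/2$, and we let $M\to\infty$. □

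To compare this with (1), take $n$ observations per fold, $\hat\eta_n\equiv\eta_0$, $u_{\eta,n}\equiv2\rho$ and $\tilde\tau=1$. By the inequality in (F1) and a union bound over $n$, Assumption 1 holds throughout $\mathcal P_\rho$ with $b_n=\mathcal O(\varepsilon_n)$, uniformly in $\rho$. Now fix a large round $n$ and choose $\rho=n^{-1/4}$. At that round the width in (1) is smaller than $\rho$. So for $\alpha<1/2$, no replacement for $\hat\sigma_n^2$ makes (1) a consequence of Assumption 1.

### 3.4 Recovering the Second-Order Bound

The term that invalidates (1) is a covariance. When its population value vanishes, the original width is available.

**Theorem 4.** *In addition to Assumption 1, suppose that:*

1. *$\mathcal D_n^\sigma$ consists of a nonrandom number $m_n$ of i.i.d. draws from $p$, independent of $\mathcal D_n^\eta$;*
2. *$\phi=f-\tau$ is $\lambda$ sub-Gaussian for some $\lambda>0$, that is, $\mathbb E[e^{t\phi}]\le e^{\lambda t^2/2}$ for all $t$;*
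3. *$\mathrm{cov}_p\big(f,\ \psi(\cdot,\eta')-f\big)=0$ for all $\eta'\in\mathcal H$.*

*Then (1) holds whenever $u_{1,n}\ge4a_n$ for all $n$, where $a_n=\sqrt{2\lambda\log(12n(n+1)/\alpha)/m_n}$.*

*Proof.* Fix $n$ and condition on $\mathcal D_n^\eta$. Put $d_n=L\|\hat\eta_n-\eta\|$ and $\xi_n=\phi g_n/d_n$, with $\xi_n=0$ if $d_n=0$. Then $\xi_n$ has mean zero and $|\xi_n|\le|\phi|$. We use the usual symmetrization with an independent copy $\xi_n'$. By Jensen's inequality, symmetry and the convexity of $\cosh$,
$$\mathbb E[e^{t\xi_n}]\le\mathbb E[\cosh(t(\xi_n-\xi_n'))]\le\mathbb E[\cosh(2t\xi_n)]\le\mathbb E[\cosh(2t\phi)]\le e^{2\lambda t^2}.$$
By the Chernoff bound, each of the events $|\mathbb E_n[\phi]|\ge a_n$ and $|\mathbb E_n[\xi_n]|\ge2a_n$ has probability at most
$$2e^{-m_na_n^2/(2\lambda)}=\frac{\alpha}{6n(n+1)}.$$
Summed over both events and all $n$, these bounds give $\alpha/3$. So with probability at least $1-\alpha$, none of these events occurs and $A_2\cap A_\eta$ holds.

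In that case $|\mathrm{cov}_n(f,g_n)|=|d_n\mathbb E_n[\xi_n]-\mathbb E_n[\phi]\mathbb E_n[g_n]|\le3a_nr_n$, and therefore
$$|\hat\sigma_n^2-s_n^2|=\big|2\,\mathrm{cov}_n(f,g_n)+\mathrm{var}_n[g_n]\big|\le6a_nr_n+r_n^2\le2r_n^2+9a_n^2.$$
As in (4), $|s_n^2-\sigma^2|<u_{2,n}+a_n^2+2\tilde\tau a_n$. Since $u_{1,n}\ge4a_n$, the two bounds sum to at most $2r_n^2+b_n$. □

Condition 3 holds for (2) when $e$ is known, as in a randomized experiment. This is the classical orthogonality of the efficient influence function to augmentation terms [7]. To check it, replace $\mu$ by $\mu'$. This changes $\psi$ by $(1-X/e(Z))(\mu'-\mu)(Z)$, a function of $(X,Z)$ with mean zero given $Z$. It is uncorrelated with the first summand of (2), which has mean zero given $(X,Z)$, and with the second, which is a function of $Z$.

## 4 Successive Elimination with the Corrected Width

Consider $K$ estimators with variances $\sigma_k^2$ and costs $c_k>0$. Suppose that $c_k\sigma_k^2$ has a unique minimizer $k^*$, and let $\Delta_k=c_k\sigma_k^2-c_{k^*}\sigma_{k^*}^2$. In round $n$, the CS-SE algorithm of [6] samples all surviving arms and finds the survivor $j$ with the smallest $c_j\hat\sigma_{j,n}^2$. It then removes every $k$ with
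$$c_k(\hat\sigma_{k,n}^2-\beta_{k,n})\ge c_j(\hat\sigma_{j,n}^2+\beta_{j,n}).\tag{6}$$
We take $\beta_{k,n}$ from Theorem 2 and apply the standard elimination argument.

**Corollary 1.** *Suppose each arm satisfies Assumption 1 with $\alpha=\delta/K$. With probability at least $1-\delta$, arm $k^*$ is never removed, and each $k\ne k^*$ is removed no later than the first round in which $B_n:=\max_ic_i\bar\beta_{i,n}\le\Delta_k/4$.*

*Proof.* With probability at least $1-\delta$, the bound of Theorem 2 and (5) hold for all arms and rounds. Then (6) implies $c_k\sigma_k^2>c_j\sigma_j^2$, so $k^*$ survives. The left side of (6) is at least $c_k\sigma_k^2-2B_n$. The right side is at most $c_{k^*}\hat\sigma_{k^*,n}^2+B_n\le c_{k^*}\sigma_{k^*}^2+2B_n$. Hence (6) holds once $4B_n\le\Delta_k$. □

Ignoring logarithms, suppose that $b_n$ is of order $n^{-1/2}$. A nuisance rate of $n^{-1/2}$ then gives a bound of order $\Delta_k^{-2}$ rounds for arm $k$. A nuisance rate of $n^{-1/4}$ gives a bound of order $\Delta_k^{-4}$, in place of the $\Delta_k^{-2}$ stated in [6, Corollary 2].

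## 5 Discussion

The main theorem of [6] has no proof as stated. Its hypotheses yield Theorem 2, which follows from the triangle inequality and has the best possible dependence on the nuisance error.

The bandit method remains usable with the corrected width, and the original rate survives when the nuisance is estimated at the parametric rate or when Theorem 4 applies. In other settings, Theorem 3 shows that a second-order guarantee needs information beyond Assumption 1. For the AIPWE, a natural candidate is an accurate estimate of the conditional variance of the outcome. Finite-sample confidence sequences for targeted variance estimators such as those of [4, 9] would be one way to use it.
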